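# A direct proof of the scalarization of DH-well-posedness in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** For compact-valued set optimization problems ordered by the Minkowski difference, Li and Yang proved that DH-well-posedness at a weak m-minimal solution is equivalent to Tykhonov well-posedness of a scalar problem. We give a short proof from the definitions. It applies to arbitrary nonempty values and to any convex ordering cone with nonempty interior. For compact values and a closed pointed cone, we also reprove their scalarization theorems for approximate solutions and, for continuous objectives, a compact limit feasible set and a positive tolerance, their lower convergence theorem. An example shows that their upper convergence theorem fails as stated.

**Keywords:** set optimization; Minkowski difference; scalarization; well-posedness; approximate solution

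**Mathematics Subject Classification:** 49K40, 90C31, 90C48

## 1. Introduction

In set optimization, the values of the objective are sets, and feasible points are compared through an order relation between these sets. This approach is due to Kuroiwa [1], and its theory and applications are described in [2]. Karaman et al. [3] defined an order $\le^m$ from the Minkowski difference, together with a scalarization function $I_e^m$ adapted to it.

Well-posedness asks that almost optimal points be close to a solution [4]. For scalar problems, Furi and Vignoli [5] expressed it through the diameters of sublevel sets. Dentcheva and Helbig [6] used such diameters to define what is now called DH-well-posedness of a vector problem. Miglierina et al. [7] characterized this property by Tykhonov well-posedness of an oriented distance scalarization; see also [8, Theorem 3.9]. Durea [9] obtained further scalar characterizations for vector problems. In set optimization, Gutiérrez et al. [10] treated cone proper values, and Long et al. [11] scalarized three kinds of pointwise well-posedness. Zhou et al. [12] studied well-posedness for orders given by the Minkowski difference, with a different solution concept (see [13, Remark 5.15]).

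The closest work is that of Li and Yang [13]. Their main equivalence, [13, Theorem 5.13], concerns compact values and a closed pointed convex cone with nonempty interior. It states that DH-well-posedness at a weak m-minimal solution is equivalent to Tykhonov well-posedness of the problem scalarized by $I_e^m$. Their proof, the only earlier one known to us, identifies the level sets of the two problems, reduces all directions of the cone to one direction, and then applies the Furi–Vignoli criterion. The identification requires the infimum defining $I_e^m$ to be attained, which is ensured by compactness.

The purpose of this paper is to show that the identification is unnecessary. Well-posedness concerns only limits, so strict inequalities suffice, and these follow from the definition of an infimum. The resulting proof quotes no earlier result. It also dispenses with compactness and boundedness of the values, and with closedness and pointedness of the cone.

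Section 2 fixes the notation, and Section 3 proves the equivalence. The remaining sections are not needed for that proof. Section 4 treats the scalarization theorems of [13] for approximate solutions, and Section 5 examines its two convergence theorems.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces, let $K\subseteq Y$ be a convex cone containing $0$, and fix $e\in\operatorname{int}K$. For nonempty $A,B\subseteq Y$, the relations of [3], with the Minkowski difference written out, are

$$A\le^m B\iff p+A\subseteq B\ \text{ for some }p\in K,$$

$$A<^m B\iff p+A\subseteq B\ \text{ for some }p\in\operatorname{int}K.$$

In particular, $A<^mB$ implies $A\le^mB$. The scalarization function of [3] is

$$I_e^m(A,B)=\inf\{t\in\mathbb R: A\le^m B+te\},\qquad \inf\emptyset=+\infty .$$

If $p+A\subseteq B+u$, then $(p+v-u)+A\subseteq B+v$. Since $K+\operatorname{int}K\subseteq\operatorname{int}K$, this gives

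$$A\le^m B+u\ \text{ and }\ v-u\in\operatorname{int}K\quad\Longrightarrow\quad A<^m B+v. \tag{2.1}$$

If $I_e^m(A,B)<t$, then $A\le^mB+se$ for some $s<t$. Taking $u=se$ and $v=te$ in (2.1), we get

$$I_e^m(A,B)<t\quad\Longrightarrow\quad A<^m B+te. \tag{2.2}$$

Let $G\subseteq X$ be nonempty, and let $F:X\to2^Y$ have nonempty values on $G$. The problem under study is

$$(\mathrm{SOP})\qquad \min F(x)\quad\text{s.t. } x\in G.$$

**Definition 2.1.** [3] A point $\bar x\in G$ is a *weak m-minimal solution* of (SOP) if no $x\in G$ satisfies $F(x)<^mF(\bar x)$. These points form the set $W_m(G)$.

## 3. Well-posedness and its scalarization

For $\bar x\in W_m(G)$, consider the scalar problem

$$(\mathrm{SP}_{\bar x})\qquad \min f(x):=I_e^m(F(x),F(\bar x))\quad\text{s.t. }x\in G,$$

in which the value $+\infty$ is allowed.

**Definition 3.1.** [13] Put $L(\bar x,k,\alpha)=\{x\in G:F(x)\le^mF(\bar x)+\alpha k\}$. Problem (SOP) is *DH-well-posed at* $\bar x$ if

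$$\inf_{\alpha>0}\operatorname{diam}L(\bar x,k,\alpha)=0\qquad\text{for every }k\in K.$$

**Definition 3.2.** [4] Problem $(\mathrm{SP}_{\bar x})$ is *Tykhonov well-posed* if $f$ has exactly one minimizer on $G$, and every sequence $\{x_n\}\subseteq G$ with $f(x_n)\to\inf_Gf$ converges to it.

We can now prove the main theorem.

**Theorem 3.3.** *Let $\bar x\in W_m(G)$. Then* (SOP) *is DH-well-posed at $\bar x$ if and only if $(\mathrm{SP}_{\bar x})$ is Tykhonov well-posed.*

*Proof.* Since $\bar x\in W_m(G)$, (2.2) with $t=0$ shows that $f\ge0$ on $G$. Since $F(\bar x)\le^mF(\bar x)$, we have $f(\bar x)=0$. Hence Tykhonov well-posedness means that, for sequences in $G$,

$$f(x_n)\to0\quad\Longrightarrow\quad x_n\to\bar x. \tag{3.1}$$

Uniqueness of the minimizer is the case of constant sequences in (3.1).

Suppose that (SOP) is DH-well-posed at $\bar x$, and let $f(x_n)\to0$. For each $\alpha>0$, (2.2) shows that $L(\bar x,e,\alpha)$ contains $\bar x$, and contains $x_n$ for all large $n$. Therefore

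$$\limsup_{n\to\infty}\|x_n-\bar x\|\le\inf_{\alpha>0}\operatorname{diam}L(\bar x,e,\alpha)=0,$$

and (3.1) holds.

Suppose that (SOP) is not DH-well-posed at $\bar x$. Then there are $k\in K$, $\delta>0$ and $x_n,y_n\in L(\bar x,k,1/n)$ with $\|x_n-y_n\|>\delta$ for all $n$. For each $t>0$ and all large $n$, we have $te-k/n\in\operatorname{int}K$, so (2.1) gives $f(x_n)\le t$ and $f(y_n)\le t$. Thus $f(x_n)\to0$ and $f(y_n)\to0$. The two sequences cannot both converge to $\bar x$, so (3.1) fails. □

**Remark 3.4.** (i) Theorem 3.3 contains [13, Theorem 5.13]. The proof given there rests on the identity

$$\{x\in G:f(x)\le\inf\nolimits_Gf+\alpha\}=L(\bar x,e,\alpha). \tag{3.2}$$

In the numbering of [13], it uses four quoted properties of $I_e^m$ (Proposition 3.1(i)–(iv)), two translation formulas (Proposition 3.2), a scalarization theorem (Theorem 3.6 and Corollary 3.7), a reduction to the direction $e$ (Proposition 5.6), and the Furi–Vignoli criterion (Proposition 5.12). The proof above uses only (2.1) and its consequence (2.2).

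(ii) The individual devices are known. Implication (2.2) is the easy half of a result of [3]. Choosing points in shrinking level sets is the usual argument behind the criterion of [5]. This choice, and the domination of small vectors by multiples of $e$, also occur in [13, Proposition 5.7]. Our contribution is to observe that these devices prove the theorem without (3.2).

The next example shows that (3.2) can fail in the setting of Theorem 3.3.

**Example 3.5.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $e=1$ and $G=[0,1]$. Let $F(0)$ be the open interval $(-1,0)$, and let $F(x)=\{x\}$ for $x\ne0$. Then $\bar x=0\in W_m(G)$. The relation $F(x)\le^mF(0)+t$ means $t>x$ when $x>0$, and $t\ge0$ when $x=0$. Hence $f(x)=x$, and both problems are well-posed. However, for $0<\alpha\le1$, the left side of (3.2) is $[0,\alpha]$ and the right side is $[0,\alpha)$.

The same reasoning removes compactness from [13, Theorems 5.17 and 5.18].

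**Definition 3.6.** [4, 13] (i) A scalar problem is *generalized well-posed* if it has a minimizer and every minimizing sequence has a subsequence converging to a minimizer.

(ii) Problem (SOP) is *generalized L-well-posed* if $\{x_n\}\subseteq G$ has a subsequence converging to a point of $W_m(G)$ whenever $F(x_n)\le^mF(v_n)+k_n$ with $v_n\in W_m(G)$, $k_n\in K$ and $k_n\to0$. It is *L-well-posed at* $\bar x\in W_m(G)$ if this holds for $v_n\equiv\bar x$.

**Proposition 3.7.** *(i) If $\bar x\in W_m(G)$ and $(\mathrm{SP}_{\bar x})$ is generalized well-posed, then* (SOP) *is L-well-posed at $\bar x$.*

*(ii) If $W_m(G)\neq\emptyset$ and* (SOP) *is generalized L-well-posed, then the problem of minimizing $g(x)=\inf_{v\in W_m(G)}I_e^m(F(x),F(v))$ over $G$ is generalized well-posed.*

*Proof.* (i) Let $F(x_n)\le^mF(\bar x)+k_n$ with $k_n\to0$. The last paragraph of the proof of Theorem 3.3, with $k_n$ in place of $k/n$, gives $f(x_n)\to0$. So a subsequence converges to some $u\in G$ with $f(u)=0$.

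Suppose that $p+F(y)\subseteq F(u)$ with $y\in G$ and $p\in\operatorname{int}K$. Choose $s>0$ with $p-se\in\operatorname{int}K$. By (2.2), $q+F(u)\subseteq F(\bar x)+se$ for some $q\in K$. Then $(p-se+q)+F(y)\subseteq F(\bar x)$, contrary to $\bar x\in W_m(G)$. Hence $u\in W_m(G)$.

(ii) By the first paragraph of the proof of Theorem 3.3, $g\ge0$ on $G$ and $g=0$ on $W_m(G)$. Let $g(x_n)\to0$, and discard the finitely many terms with $g(x_n)=+\infty$. Put $t_n=g(x_n)+1/n$, and choose $v_n\in W_m(G)$ with $I_e^m(F(x_n),F(v_n))<t_n$. By (2.2), $F(x_n)\le^mF(v_n)+t_ne$. Hence a subsequence converges to a point of $W_m(G)$, and this point minimizes $g$. □

## 4. Scalarization of approximate solutions

From now on, $Y\neq\{0\}$, the cone $K$ is closed and pointed, and $F$ has nonempty compact values on $G$. In particular, $-e\notin K$. Write $\gamma(y,x)=I_e^m(F(y),F(x))$ and

$$T(y,x)=\{z\in Y:F(y)\subseteq F(x)+z\}=\bigcap_{a\in F(y)}(a-F(x)).$$

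This set is compact, possibly empty. By definition,

$$F(y)\le^mF(x)+te\iff te-z\in K\ \text{ for some }z\in T(y,x), \tag{4.1}$$

and the same holds with $<^m$ and $\operatorname{int}K$.

The next lemma collects properties of the kind found in [3, 13]. We include a proof, which allows $\gamma$ to take the value $+\infty$.

**Lemma 4.1.** *For $x,y,v\in G$ and $t\in\mathbb R$:*

*(i) $\gamma(y,x)<t$ if and only if $F(y)<^mF(x)+te$;*

*(ii) $\gamma(y,x)\le t$ if and only if $F(y)\le^mF(x)+te$;*

*(iii) $\gamma(y,x)>-\infty$, $\gamma(x,x)=0$, and $\gamma(y,x)\le\gamma(y,v)+\gamma(v,x)$.*

*Proof.* (i) One implication is (2.2). The other holds because the condition $te-z\in\operatorname{int}K$ persists when $t$ is slightly decreased.

(ii) If $\gamma(y,x)\le t$, then (i) gives $z_n\in T(y,x)$ with $(t+1/n)e-z_n\in K$. A cluster point $z\in T(y,x)$ satisfies $te-z\in K$. The converse follows from the definition of $\gamma$.

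(iii) If $\gamma(y,x)=-\infty$, then $-ne-z_n\in K$ for some $z_n\in T(y,x)$. Dividing by $n$ and passing to the limit gives $-e\in K$, a contradiction.

If $z\in T(x,x)$, then $F(x)-nz\subseteq F(x)$ for all $n\geq 1$, so $z=0$ by boundedness. Thus $T(x,x)=\{0\}$ and $\gamma(x,x)=\inf\{t:te\in K\}=0$.

The last inequality follows from (4.1) and $T(y,v)+T(v,x)\subseteq T(y,x)$. □

**Definition 4.2.** [13] Let $\epsilon\ge0$ and $v\in G$. We write $v\in W_m(\epsilon,G)$ if no $y\in G$ satisfies $F(y)<^mF(v)-\epsilon e$. We write $v\in E_m(\epsilon,G)$ if no $y\in G$ satisfies both $F(y)\le^mF(v)-\epsilon e$ and $F(y)\ne F(v)$.

For $\epsilon>0$, the condition $F(y)\ne F(v)$ is redundant, because $F(y)=F(v)$ gives $\gamma(y,v)=0>-\epsilon$. The following statement combines [13, Theorems 3.5, 3.6, 3.9 and 3.10].

**Theorem 4.3.** *Under the assumptions of this section, let $\epsilon\ge0$ and $v\in G$. The following are equivalent:*

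*(a) $v\in W_m(\epsilon,G)$;*

*(b) $0\le\gamma(y,v)+\epsilon$ for all $y\in G$;*

*(c) there is $x\in G$ such that $\gamma(v,x)\le\gamma(y,x)+\epsilon$ for all $y\in G$.*

*For $\epsilon>0$, the same is true with $E_m(\epsilon,G)$ in (a) and strict inequalities in (b) and (c).*

*Proof.* The equivalence of (a) and (b) is Lemma 4.1(i) with $t=-\epsilon$, or Lemma 4.1(ii) in the strict version. Taking $x=v$ shows that (b) implies (c).

Assume (c). The choice $y=x$ gives $\gamma(v,x)\le\epsilon$, so $\gamma(v,x)$ is finite. It can therefore be cancelled in

$$\gamma(v,x)\le\gamma(y,x)+\epsilon\le\gamma(y,v)+\gamma(v,x)+\epsilon,$$

which gives (b). In the strict version, the first inequality is strict. □

## 5. Convergence of approximate solutions

For sets $A_n\subseteq X$, let $\operatorname{Li}A_n$ consist of the limits of sequences with $x_n\in A_n$ for all large $n$. Let $\operatorname{Ls}A_n$ consist of the corresponding limits along subsequences.

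We keep the assumptions of Section 4, and let $F$ be continuous on $X$ (upper and lower semicontinuous) with nonempty compact values. We use two standard facts [2]. If $x_n\to x$, then every $a\in F(x)$ is a limit of points $a_n\in F(x_n)$. Moreover, every sequence $b_n\in F(x_n)$ has a subsequence converging to a point of $F(x)$.

By Theorem 4.3, the next result is [13, Theorem 4.8], whose scalarized solution sets are defined only for positive tolerances. Our proof does not use continuity of $\gamma$.

**Theorem 5.1.** *Let $F$ be as above, let $G$ be compact, and let $0<\epsilon_n\to\epsilon>0$. Let $G_n\subseteq X$ be nonempty sets with $\sup_{x\in G_n}d(x,G)\to0$ and $G\subseteq\operatorname{Li}G_n$. Then*

$$E_m(\epsilon,G)\subseteq\operatorname{Li}E_m(\epsilon_n,G_n).$$

*Proof.* Let $v\in E_m(\epsilon,G)$, and choose $v_n\in G_n$ with $v_n\to v$. Suppose that $v_n\notin E_m(\epsilon_n,G_n)$ along a subsequence. By (4.1), there are $y_n\in G_n$ and $z_n\in T(y_n,v_n)$ with $-\epsilon_ne-z_n\in K$. Since $d(y_n,G)\to0$ and $G$ is compact, we may assume that $y_n\to y\in G$.

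Take $a\in F(y)$ and $a_n\in F(y_n)$ with $a_n\to a$. Since $a_n-z_n\in F(v_n)$, we may pass to a further subsequence along which $z_n\to z$. Then $-\epsilon e-z\in K$. Repeating the approximation for an arbitrary $a\in F(y)$ gives $a-z\in F(v)$, so $z\in T(y,v)$. Hence $F(y)\le^mF(v)-\epsilon e$. As $\epsilon>0$, this contradicts $v\in E_m(\epsilon,G)$. □

Under the same hypotheses, [13, Theorem 4.5 and Corollary 4.6] assert that $\operatorname{Ls}W_m(\epsilon_n,G_n)\subseteq W_m(\epsilon,G)$. The following example shows that this needs a further assumption.

**Example 5.2.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $e=1$, $G_n=G=[-1,2]$ and $\epsilon_n=\epsilon=1$. Put

$$F(x)=[x-\ell(x),\,x],\qquad \ell(x)=\frac1{1+x^2}.$$

Then $F$ is continuous with nonempty compact values. We have $z\in T(y,x)$ exactly when $y-x\le z\le y-x+\ell(x)-\ell(y)$. Therefore

$$\gamma(y,x)=\begin{cases}y-x,&|y|\ge|x|,\\+\infty,&|y|<|x|.\end{cases}$$

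Thus $\inf_{y\in G}\gamma(y,x)$ equals $-1-x$ for $x\in[-1,1]$, and equals $0$ for $x\in(1,2]$. Theorem 4.3 gives

$$W_m(1,G)=[-1,0]\cup(1,2].$$

The point $1$ belongs to $\operatorname{Ls}W_m(\epsilon_n,G_n)$ but not to $W_m(\epsilon,G)$.

**Remark 5.3.** In Example 5.2, $\gamma(-1,1)=-2$, whereas $\gamma(-1,x)=+\infty$ for $x>1$. So the continuity of $\gamma$ stated in [13, Lemma 4.4] can fail. Both convergence proofs in [13] use that lemma, and Theorem 5.1 shows that the lower convergence result remains true. The well-posedness equivalence is unaffected.
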